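\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\E}{{\rm E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Sharp Thresholds and Posterior Limits for Differential Equation Models Relaxed via Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression model whose mean solves an ordinary differential equation (ODE) can be fitted by filtering if the equation is replaced by a numerical scheme with added Gaussian noise of variance $u^2$. Lee, Lee and Dass proved that, for fixed data, the posterior of this relaxed model tends to the unrelaxed one as $u\to0$. We determine its asymptotic form in total variation for every bounded sequence $u=u_n$ and every sequence of step sizes, when a nonlinear ODE is observed at $n$ equally spaced times. The true posterior is recovered if and only if $nu_n\to0$. The ODE parameter is estimated consistently if and only if $\sqrt n\,u_n\to0$, and the error variance if and only if $u_n\to0$. When $nu_n\to\infty$, the posterior of the ODE parameter approaches an explicit nonrandom measure of Onsager--Machlup type. In particular, for any fixed $u>0$ it converges to the prior tilted towards vector fields that contract volume. We also compute the limiting coverage of credible intervals.
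\end{abstract}

\section{Introduction}
Ordinary differential equations (ODEs) describe the cooling of a body, the firing of a neuron and the interaction of predators with their prey. Their parameters usually have to be estimated from noisy measurements. This is difficult because the solution, and with it the likelihood, is seldom available in closed form. Most methods therefore approximate the equation or enforce it only loosely. We first recall what is known about the effect of doing so.

On the frequentist side, Xue et al.\ (2010) studied least squares based on a Runge--Kutta solution. Ramsay et al.\ (2007) replaced the equation by a penalty, and Qi and Zhao (2010) gave conditions under which that estimator is efficient. Brunel and Clairon (2015) relaxed linear equations by an additive control.

On the Bayesian side, Capistr\'an et al.\ (2016) bounded the effect of the solver for a given data set. Bhaumik and Ghosal (2017) proved a Bernstein--von Mises theorem for a Runge--Kutta likelihood without state noise. Conrad et al.\ (2017) added Gaussian noise to the solver, and Lie et al.\ (2018) gave upper bounds on the resulting Hellinger error of the posterior, again for given data. Lee et al.\ (2018) added noise of variance $u^2$ at each observation time, so that sequential Monte Carlo can be used. Their Theorems 4.1 and 4.2 state that, at a fixed sample size $n$, the posterior density converges pointwise as $u\to0$ and as the mesh is refined. Their Theorem 4.3 lets $n$ grow, but only for $u=0$. Yang and Lee (2020) built a variational method on the same relaxation and refer to this theory for its justification. These results do not determine how small $u$ has to be for a given $n$, or what the relaxed posterior represents when $u$ is larger.

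In this paper we answer both questions. Theorem \ref{thm:small} gives the limit of the relaxed posterior when $nu_n$ stays bounded. Theorem \ref{thm:large}, the main result, gives it when $nu_n\to\infty$, including the case of fixed $u$. Every bounded sequence $u_n$ has a subsequence covered by one of the two theorems. We thus obtain a necessary and sufficient condition, $nu_n\to0$, in place of the convergence at fixed $n$, together with the limits in all cases where the condition fails. The second theorem lies outside the range in which the relaxation is a small perturbation: the total variation distance between the relaxed and true posteriors tends to one there.

Several ingredients are classical. The functional in Theorem \ref{thm:large} is, for $u_n\to0$, the one that governs the probability that a diffusion stays near a smooth curve (Onsager and Machlup, 1953; Fujita and Kotani, 1982). Zeitouni and Dembo (1987) used it to estimate trajectories. Obermayr and Peharz (2026) found its divergence term in an approximate calculation of the bias of Bayesian physics-informed neural networks. Trigonometric diagonalization of a random walk observed with noise was used by Gloter and Jacod (2001). Knapik et al.\ (2011) showed in linear problems that rough priors can give conservative credible sets. Our use of a lower bound on the marginal likelihood follows Ghosal et al.\ (2000).

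Section \ref{sec:model} sets out the models and assumptions. Section \ref{sec:limits} states the results and their consequences for the choice of $u$. Section \ref{sec:examples} applies them to three standard equations, and section \ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{Ordinary Differential Equation Models and Their Relaxation}\label{sec:model}
\subsection{The True Model}
Rescale time to $[0,1]$ and put $h=1/n$ and $t_i=ih$. We observe
\begin{equation}\label{true}
y_i=x^*(t_i)+\epsilon_i,\quad i=1,\dots,n,\qquad \dot x^*(t)=f(x^*(t),t;\theta_*),\quad x^*(0)=x_0^*,
\end{equation}
where the $\epsilon_i$ are independent $N_p(0,\sigma_*^2I_p)$ vectors, $\sigma_*>0$ and $\theta_*\in\Theta\subset\bbR^q$. Probability and expectation under \eqref{true} are denoted by $P_*$ and $\E_*$. We write
\[
\xi=(x_0,\theta),\qquad \xi_*=(x_0^*,\theta_*),\qquad s=\sigma^2,\qquad s_*=\sigma_*^2,\qquad \hat s=\frac1{np}\sum_{i=1}^n|\epsilon_i|^2 .
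\]

\subsection{The Relaxed Dynamic Model}
Fix an explicit Runge--Kutta method with nodes in $[0,1]$ and weights summing to one. Let $g_i(x;\theta)$ be the result of $m$ equal steps of this method from $(x,t_{i-1})$ to time $t_i$. Following Lee et al.\ (2018), we call $m$ the step size. The value $m=\infty$ stands for the exact flow. The relaxed model is
\begin{equation}\label{relaxed}
x_i=g_i(x_{i-1};\theta)+u\eta_i,\qquad y_i\mid x_i,s\sim N_p(x_i,sI_p),\qquad i=1,\dots,n,
\end{equation}
with independent standard normal vectors $\eta_i$ and independent observation errors. We use the prior of that paper,
\[
x_0\mid s\sim N_p(\mu,c_0sI_p),\qquad 1/s\sim{\rm Gamma}(a_\lambda,b_\lambda),
\]
with fixed hyperparameters, and an independent prior density $\pi$ for $\theta$.

Throughout, $u=u_n\ge0$ is a bounded sequence and $m=m_n\in\{1,2,\dots,\infty\}$ is arbitrary. Let $\Pi_n$ be the posterior of $(x_0,\theta,s)$ computed from \eqref{relaxed} when the data follow \eqref{true}. The true posterior $\Pi_n^{\rm true}$ is the case $u=0$, $m=\infty$. For two sequences of random probability measures, the symbol $\approx$ means that their total variation distance tends to zero in $P_*$-probability.

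\subsection{Assumptions}
Define
\begin{align*}
d(t;\theta)&=f(x^*(t),t;\theta)-\dot x^*(t), & D(\theta)&=\int_0^1|d(t;\theta)|^2dt,\\
A(t)&=\partial_xf(x^*(t),t;\theta_*), & B(t)&=\partial_\theta f(x^*(t),t;\theta_*),
\end{align*}
and $H=\int_0^1B(t)^\top B(t)\,dt$. We use the following conditions.
\begin{itemize}
\item[A1.] $\Theta$ is compact and convex, $\theta_*$ is an interior point, $\pi$ is continuous on $\Theta$ and $\pi(\theta_*)>0$.
\item[A2.] $f$ is twice continuously differentiable on $\bbR^p\times[0,1]\times\Theta$.
\item[A3.] $D(\theta)>0$ for $\theta\ne\theta_*$, and $H$ is positive definite.
\item[A4.] $f$ is Lipschitz in $x$, uniformly in $(t,\theta)$.
\end{itemize}
Condition A3 expresses identifiability. Condition A4 is the Lipschitz condition of Lee et al.\ (2018), and it is weakened in subsection \ref{sec:local}.

\section{Limits of the Posterior}\label{sec:limits}
\subsection{Limit of the Posterior when $nu_n$ is bounded}
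In this range the state noise acts through the linearized equation. For $v=(v_1,v_2)\in\bbR^{p+q}$, let $Sv$ be the solution of $\dot\zeta=A\zeta+Bv_2$, $\zeta(0)=v_1$. For $\phi\in L^2=L^2([0,1];\bbR^p)$, let $G\phi$ be the solution of $\dot\zeta=A\zeta+\phi$, $\zeta(0)=0$. We regard $S$ and $G$ as operators into $L^2$ and denote adjoints by $\top$. For $\kappa\ge0$ put
\[
\Omega_\kappa=s_*I+\kappa^2GG^\top,\qquad J_\kappa=S^\top\Omega_\kappa^{-1}S,\qquad \Sigma_\kappa=s_*J_\kappa^{-1}S^\top\Omega_\kappa^{-2}SJ_\kappa^{-1}.
\]
By A3 the operator $S$ is injective, so $J_\kappa$ is invertible. The matrix $J_0$ is the limiting Fisher information per observation for $\xi$.

\begin{theorem}\label{thm:small}
Suppose A1--A4 hold and $nu_n\to\kappa_0\in[0,\infty)$. Then
\[
\Pi_n\approx N_{p+q}\Big(\xi_*+\frac{\hat v_n}{\sqrt n},\ \frac1nJ_{\kappa_0}^{-1}\Big)\otimes N\Big(\hat s,\ \frac{2s_*^2}{np}\Big),
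\]
where $\hat v_n$ is a linear function of $(\epsilon_1,\dots,\epsilon_n)$ that does not depend on $m_n$ and whose covariance tends to $\Sigma_{\kappa_0}$. If $\kappa_0=0$, then $\Pi_n\approx\Pi_n^{\rm true}$. If $\kappa_0>0$, then $J_0^{-1}\preceq\Sigma_{\kappa_0}\prec J_{\kappa_0}^{-1}$ in the positive definite order.
\end{theorem}

For $\kappa_0>0$ the posterior of $\xi$ is therefore too wide in every direction, both in comparison with the true posterior and in comparison with the sampling variation of its own centre.

\subsection{Limit of the Posterior when $nu_n$ diverges}
For $u\ge0$ let $\rho_u\in[0,1]$ be the solution of
\begin{equation}\label{rho}
\frac{2\rho^2(2+\rho)}{1+\rho}=\min\Big(\frac{u^2}{s_*},\,3\Big).
\end{equation}
It is unique because the left side increases from $0$ to $3$. Put
\[
s_u=\frac{s_*(1-\rho_u)(2+\rho_u)}2,\qquad \varsigma_u^2=\frac{s_*\rho_u(3-\rho_u)}2,\qquad
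\gamma_u=\begin{cases}1/(2+\rho_u),&u^2\le3s_*,\\ s_*/u^2,&u^2>3s_*.\end{cases}
\]
With $\chi\sim N_p(0,I_p)$ and the divergence taken in $x$, define
\[
V_u(\theta)=\gamma_u\int_0^1\E\,\dv f\big(x^*(t)+\varsigma_u\chi,\,t;\theta\big)\,dt .
\]
In particular $V_0(\theta)=\frac12\int_0^1\dv f(x^*(t),t;\theta)\,dt$, and $s_u=s_*-\sigma_*u/4+O(u^2)$ as $u\to0$.

\begin{theorem}\label{thm:large}
Suppose A1--A4 hold, $nu_n\to\infty$ and $u_n\to u_0\in[0,\infty)$. Let $\Gamma_n$ be the nonrandom probability measure on $\Theta$ given by
\begin{equation}\label{gamma}
\Gamma_n(d\theta)\propto\pi(\theta)\exp\Big\{-\frac{D(\theta)}{2nu_n^2}-V_{u_0}(\theta)\Big\}\,d\theta .
\end{equation}
\begin{itemize}
\item[(i)] $\Pi_n$ is $\approx$ the product of $\Gamma_n$ and the marginal posterior of $(x_0,s)$. The posterior probability of every neighbourhood of $s=s_{u_0}$ tends to one in probability.
\item[(ii)] If $u_0=0$, then
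\[
\Pi_n\approx N_p\big(x_0^*+\sqrt{u_n}\,\hat w_n,\ \sigma_*u_nI_p\big)\otimes\Gamma_n\otimes N\Big(\hat s+s_{u_n}-s_*,\ \frac{2s_*^2}{np}\Big),
\]
where $\hat w_n$ is a linear function of $(\epsilon_1,\dots,\epsilon_n)$ whose covariance tends to $\frac12\sigma_*I_p$.
\end{itemize}
\end{theorem}

No upper bound on $nu_n^2$ is required. When $nu_n^2\to\infty$, the term in \eqref{gamma} that measures agreement with the ODE disappears, while the divergence term remains. Note also that $s_{u_0}=0$ for $u_0^2\ge3s_*$, so that the posterior then attributes all the noise to the states.

\subsection{Vector fields that are not Lipschitz}\label{sec:local}
Condition A4 excludes most polynomial systems. It can be weakened throughout the range in which $D$ influences the limit. If the exact flow blows up before time $1$, we set the likelihood equal to zero.

\begin{theorem}\label{thm:local}
Suppose $nu_n^2$ is bounded. Then Theorems \ref{thm:small} and \ref{thm:large} remain true when A4 is replaced by the condition $|f(x,t;\theta)|\le C(1+|x|^4)$.
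\end{theorem}

\subsection{Choosing the relaxation parameter and the step size}
A marginal posterior is called consistent if the mass it gives to each neighbourhood of the true value tends to one in probability.

\begin{corollary}\label{cor:thresh}
Suppose A1--A4 hold. Let $u_n$ be any bounded sequence and let $m_n$ be arbitrary.
\begin{itemize}
\item[(i)] $\Pi_n\approx\Pi_n^{\rm true}$ if and only if $nu_n\to0$. If $nu_n\to\infty$, their total variation distance tends to one in probability. Both statements also hold for the marginals of $\theta$.
\item[(ii)] The posterior of $\theta$ is consistent if and only if $\sqrt n\,u_n\to0$. If $n^{-1}\ll u_n\ll n^{-1/2}$, it is $\approx N_q(\theta_*,nu_n^2H^{-1})$. If $\sqrt n\,u_n\to\infty$ and $u_n\to u_0$, it is $\approx$ the law with density proportional to $\pi e^{-V_{u_0}}$.
\item[(iii)] The posterior of $s$ is $\approx$ its true posterior if and only if $\sqrt n\,u_n\to0$. It is consistent if and only if $u_n\to0$.
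\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:cover}
Suppose A1--A4 hold. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. For $\kappa_0,\tau_0\in(0,\infty)$ put $b=\tau_0\sqrt{p/32}/\sigma_*$ and, for the $j$th coordinate of $\xi$,
\[
\lambda_j=2\Phi\Big(z_\alpha\sqrt{(J_{\kappa_0}^{-1})_{jj}/(\Sigma_{\kappa_0})_{jj}}\Big)-1\in(1-\alpha,1).
\]
The coverage of an equal-tailed $(1-\alpha)$ credible interval for one coordinate has the following limit.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & $\theta$ & $x_0$ & $\sigma^2$\\ \hline
$nu_n\to0$ & $1-\alpha$ & $1-\alpha$ & $1-\alpha$\\
$nu_n\to\kappa_0$ & $\lambda_j$ & $\lambda_j$ & $1-\alpha$\\
$n^{-1}\ll u_n\ll n^{-1/2}$ & $1$ & $2\Phi(\sqrt2z_\alpha)-1$ & $1-\alpha$\\
$\sqrt n\,u_n\to\tau_0$ & (inconsistent) & $2\Phi(\sqrt2z_\alpha)-1$ & $\Phi(b+z_\alpha)-\Phi(b-z_\alpha)$\\
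$n^{-1/2}\ll u_n\ll1$ & (inconsistent) & $2\Phi(\sqrt2z_\alpha)-1$ & $0$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

Both corollaries hold under the conditions of Theorem \ref{thm:local} for sequences with $nu_n^2$ bounded.

None of the limits depends on the solver, so a single Euler step per observation suffices to first order. The choice of $u$ is what matters. Lee et al.\ (2018) recommend the smallest $u$ for which repeated runs of the filter agree. Corollary \ref{cor:thresh} shows that such a rule recovers the true posterior only if the value it selects is $o(1/n)$. For a proposed $u$, comparing $J_{nu}$ with $J_0$ indicates how much the posterior covariance is inflated.

\section{Examples}\label{sec:examples}
\subsection{Newton's law of cooling}
On a time interval of length $T$, rescaled to $[0,1]$, the vector field is $f=T\theta_1(x-\theta_2)$. Conditions A2 and A4 are clear, and A3 holds whenever the true temperature is not constant. Here $V_u(\theta)=\gamma_uT\theta_1$. Take $T=15$ and the uniform prior on $[-100,0]\times[50,150]$, as in Lee et al.\ (2018). If $n^{-1/2}\ll u_n\ll1$, the posterior of $\theta_1+100$ converges to the exponential law of rate $7.5$ truncated to $[0,100]$. Thus the posterior eventually places most of its mass near the fastest cooling allowed by the prior, whatever the true rate may be, even though $u_n\to0$.

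\subsection{FitzHugh--Nagumo and Lotka--Volterra equations}
Up to the factor $T$, the two vector fields are
\[
\Big(\theta_3\big(x_1-\tfrac13x_1^3+x_2\big),\ -\frac{x_1-\theta_1+\theta_2x_2}{\theta_3}\Big)
\qquad\text{and}\qquad
\big(x_1(\theta_1-\theta_2x_2),\ -x_2(\theta_3-\theta_4x_1)\big).
\]
Neither satisfies A4. Both satisfy A2 and the growth condition of Theorem \ref{thm:local}, provided $\theta_3$ is bounded away from zero in the first. Suppose that neither coordinate of $x^*$ is constant. For the first system, $d(\cdot;\theta)=0$ determines $\theta_3$ through the first coordinate and then $(\theta_1,\theta_2)$ through the second. The same argument applied to $B(\cdot)v=0$ gives $v=0$. The second system is linear in $\theta$, and each of the pairs $(x_1^*,x_1^*x_2^*)$ and $(x_2^*,x_1^*x_2^*)$ is linearly independent. Hence A3 holds in both cases, and both systems have the thresholds $n^{-1}$ and $n^{-1/2}$.

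\section{Discussion}\label{sec:disc}
Two scales explain the thresholds. The accumulated state noise has size $\sqrt n\,u$. It becomes visible when it reaches the statistical error $n^{-1/2}$, and it prevents consistent estimation of $\theta$ when it reaches order one. In particular the limits $u\to0$ and $n\to\infty$ do not commute.

Our results are limit theorems, without rates for the remainders, and they do not sharpen the solver error bound of Lee et al.\ (2018) at $u=0$. They assume that the data come from the ODE and that all coordinates are observed at equally spaced times. When $nu_n^2$ is unbounded we need the Lipschitz condition. Finally, the results concern the posterior of model \eqref{relaxed} itself. The additional error of a particle filter or a variational approximation is not treated.

\section*{Appendix}
We write $u=u_n$, $\kappa=nu$, $\tau=\sqrt n\,u$ and $\bar u=\sup_nu_n$. Positive constants $c,C$ do not depend on $n$, $m$ or the parameters being integrated, and inequalities are asserted for large $n$. On $(\bbR^p)^n$ the Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. An $n\times n$ matrix acts on each of the $p$ coordinates separately.

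Put $z_i=x_i-x^*(t_i)$, $\Delta z_i=z_i-z_{i-1}$ and $z=(z_1,\dots,z_n)$. Note that $z_0$ is not part of $z$. The state equation becomes
\begin{equation}\label{rec}
\Delta z_i=h\{d_i+a_i(z_{i-1})\}+u\eta_i,
\end{equation}
where, with $\theta$ suppressed,
\[
d_i=d(t_{i-1};\theta),\qquad a_i(x)=n\{g_i(x^*(t_{i-1})+x;\theta)-x^*(t_i)-x\}-d_i .
\]
We also set $\bar a_i(x)=f(x^*(t_{i-1})+x,t_{i-1};\theta)-f(x^*(t_{i-1}),t_{i-1};\theta)$, $d=(d_i)_{i\le n}$ and $a=(a_i(z_{i-1}))_{i\le n}$.

Let $L$ be the symmetric matrix with $\langle z,Lz\rangle=\sum_{i=2}^n|\Delta z_i|^2$. Its eigenvalues are $w_l=2-2\cos\omega_l$, where $\omega_l=\pi l/n$ and $0\le l<n$. Its orthonormal eigenvectors have entries $n^{-1/2}$ for $l=0$ and $\sqrt{2/n}\cos((i-\frac12)\omega_l)$ for $l\ge1$.

Conditions A1--A4 are in force except in the proof of Theorem \ref{thm:local}. The first lemma contains all that we need about the solver.

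\begin{lemma}\label{lem:det}
\begin{itemize}
\item[(i)] $|d_i|+n|d_{i+1}-d_i|\le C|\theta-\theta_*|$, $\ \big|h\|d\|^2-D(\theta)\big|\le Ch|\theta-\theta_*|^2$, and $c|\theta-\theta_*|^2\le D(\theta)\le C|\theta-\theta_*|^2$.
\item[(ii)] $|a_i(x)|\le C(h+|x|)$, and $|a_i(x)-\bar a_i(x)|\le C_Rh+C|x|^2/R$ for every $R\ge1$.
\item[(iii)] $\big\|(z_0+h\sum_{j\le i}d_j)_{1\le i\le n}\big\|\ge c\sqrt n\,|\xi-\xi_*|$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:det}]
By A1 and A2, $|d(t;\theta)|+|\partial_td(t;\theta)|\le C|\theta-\theta_*|$ and $d(t;\theta)=B(t)(\theta-\theta_*)+O(|\theta-\theta_*|^2)$. Together with A3 and compactness, this gives (i).

By A4, $f$ has linear growth. By Gronwall's inequality, all points at which $f$ is evaluated in computing $g_i(x;\theta)$ lie within $Ch(1+|x|)$ of $x$, uniformly in $m$. The vector $n\{g_i(x;\theta)-x\}$ is a combination of these values of $f$ whose weights sum to one and have bounded absolute sum. For $m=\infty$ it is their time average. Hence it is bounded by $C(1+|x|)$, and on bounded sets it equals $f(x,t_{i-1};\theta)+O(h)$. It follows that $|a_i(x)-\bar a_i(x)|\le C_Rh$ for $|x|\le R$, and $|a_i(x)|\le C|x|$ for $|x|\ge1$. Since $|\bar a_i(x)|\le C|x|$, we obtain (ii).

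For (iii), let $F(t)=z_0+\int_0^td(t';\theta)dt'$. The $L^2$ distance from $F$ to the constants is a continuous function of $\theta$ alone. By A3 it is positive for $\theta\ne\theta_*$, and by the expansion of $d$ and $H\succ0$ it is at least $c|\theta-\theta_*|$ near $\theta_*$. Thus $\|F\|_{L^2}\ge c|\theta-\theta_*|$ on $\Theta$, and then $|z_0|\le C\|F\|_{L^2}$. The step function with value $z_0+h\sum_{j\le i}d_j$ on $(t_{i-1},t_i]$ differs from $F$ by at most $Ch|\theta-\theta_*|$.
\end{proof}

Let $\bbP$ be the joint law of $(\xi,s,\eta,y)$ under the prior and \eqref{relaxed}. The posterior of $(\xi,s,\eta)$ has density $\cL/Z_n$ with respect to its prior, where
\begin{equation}\label{LR}
\log\cL=-\frac{np}2\log\frac s{s_*}-\frac{\|\epsilon-z\|^2}{2s}+\frac{\|\epsilon\|^2}{2s_*},\qquad Z_n=\int\cL\,d\bbP,
\end{equation}
and the integral is over $(\xi,s,\eta)$ with $\epsilon$ fixed. If $\cE$ is an event determined by $(\xi,s,\eta)$, Fubini's theorem gives
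\begin{equation}\label{fubini}
\E_*\Big[1\{y\in\cA\}\int_\cE\cL\,d\bbP\Big]=\bbP(\cE,\ y\in\cA).
\end{equation}
The next lemma bounds $Z_n$ from below and confines $s$ to a bounded interval.

\begin{lemma}\label{lem:evid}
There are constants $C_0$ and $\bar s\ge2s_*$, depending only on $p,s_*,\bar u$, and a constant $C$ such that, with probability tending to one,
\begin{equation}\label{evid}
\log Z_n\ge-C_0\kappa-C\log n,\qquad \sup_{s>\bar s,\,z}\log\cL\le-C_0\kappa-n .
\end{equation}
Suppose $u\to u_0$, and put $\cI=[s_*/2,3s_*/2]$ if $u_0=0$ and $\cI=[0,\bar s]$ if $u_0>0$. Then $\Pi_n(s\in\cI)\to1$ in probability.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:evid}]
Define a law $\tilde\bbP$ as follows. Draw $(\xi,s)$ from the prior conditioned on $|\xi-\xi_*|\le h$ and $|s-s_*|\le h$. Then draw successively $\eta_i\sim N_p(-z_{i-1}/(1+u),I_p)$. With $k=u/(1+u)$, equation \eqref{rec} and Lemma \ref{lem:det} give
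\[
\tilde\E|z_i|^2\le(1-k+C_1h)\,\tilde\E|z_{i-1}|^2+C_1h^3+pu^2 .
\]
If $k\ge2C_1h$, this yields $\tilde\E|z_i|^2\le2h^2+2pu(1+u)$. Otherwise $u\le Ch$, and it yields $\tilde\E|z_i|^2\le Ch$. In both cases
\[
\sum_{i=0}^n\tilde\E|z_i|^2\le2p(1+\bar u)\kappa+C .
\]
The Kullback--Leibler divergence of $\tilde\bbP$ from the prior is at most $C\log n+\frac12\sum_i\tilde\E|z_i|^2$, and by Jensen's inequality $\log Z_n$ is at least $\tilde\E\log\cL$ minus this divergence. Moreover
\[
\tilde\E\log\cL=O_P(1)+\langle\epsilon,\tilde\E(z/s)\rangle-\tilde\E\{\|z\|^2/(2s)\}.
\]
The middle term is centred normal with variance $O(1+\kappa)$, so it is $o_P(\kappa+\log n)$. This proves the first bound. The second holds for large $\bar s$, because $\log\cL\le np-\frac{np}2\log(s/s_*)$ when $\hat s\le2s_*$. The last assertion follows when $u_0>0$.

Let $u_0=0$. The event $\|\eta\|^2>2np$ has prior probability at most $e^{-cn}$. Since $\kappa=o(n)$, \eqref{fubini} and \eqref{evid} show that its posterior probability tends to zero. Off this event, \eqref{rec} gives $\|L^{1/2}z\|\le\delta^2(\sqrt n+\|z\|)$, where $\delta^2=C(h+u)\to0$. Let $P$ project onto the eigenvectors with $w_l\le\delta^2$. Its rank is $o(n)$, so $\|P\epsilon\|=o_P(\sqrt n)$, while $\|(I-P)z\|\le\delta(\sqrt n+\|z\|)$. Therefore $|\langle\epsilon,z\rangle|\le o_P(\sqrt n)(\sqrt n+\|z\|)$, and
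\[
\|\epsilon-z\|^2\ge\|\epsilon\|^2-o_P(n)
\]
uniformly over these $z$. The function $\log(s/s_*)+s_*/s-1$ is bounded away from zero outside $\cI$, and remains so when the numerator $s_*$ is perturbed slightly. By \eqref{LR}, with probability tending to one, $\log\cL\le-cn$ for all such $z$ and all $s\notin\cI$. Comparison with \eqref{evid} completes the proof.
\end{proof}

We repeatedly use the following fact. If the $L^1$ distance between two unnormalized densities is negligible relative to the mass of one of them, then the normalized measures are close in total variation.

\begin{proof}[Proof of Theorem \ref{thm:small}]
Let $v=\sqrt n(\xi-\xi_*)$ and $\cH(z)=\langle\epsilon,z\rangle-\|z\|^2/2$. Let $\Lambda_n^0$ be the law on $\cI$ with density proportional to $s^{-np/2}e^{-np\hat s/(2s)}$. It is a truncated inverse gamma law, and $\Lambda_n^0\approx N(\hat s,2s_*^2/(np))$. By Lemma \ref{lem:evid} we may condition the posterior on $s\in\cI$. Its density with respect to $dv\,\bbP(d\eta)\,\Lambda_n^0(ds)$ is then proportional to $\bar\pi(\xi,s)e^{\cH(z)/s}$. Here $\bar\pi$ is the joint prior density, which is bounded, and is continuous and positive at $(\xi_*,s_*)$.

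Define the linearized states by $\tilde z_0=z_0$ and
\[
\Delta\tilde z_i=h\{B(t_{i-1})(\theta-\theta_*)+A(t_{i-1})\tilde z_{i-1}\}+u\eta_i .
\]
We claim that, in probability,
\begin{equation}\label{L1}
\int\Big|\bar\pi(\xi,s)e^{\cH(z)/s}-\bar\pi(\xi_*,s_*)e^{\cH(\tilde z)/s_*}\Big|\,dv\,\bbP(d\eta)\,\Lambda_n^0(ds)\to0 .
\end{equation}

Put $e_j=\sum_{i\ge j}\epsilon_i$. By Doob's inequality it suffices to work on the event $\max_j|e_j|\le K\sqrt n$, with $K$ fixed. Let $W=n^{-1/2}\max_i|\sum_{j\le i}\eta_j|$ and $W'=u\sum_je_j\cdot\eta_j$. Given $\epsilon$, the variable $W'$ is centred normal with variance at most $K^2\kappa^2$. Thus each exponential moment of $W$ and of $|W'|$ is bounded uniformly in $n$. Summing \eqref{rec} and using Lemma \ref{lem:det}, we obtain
\begin{equation}\label{twosided}
\sqrt n\max_{0\le i\le n}|z_i|\le C(1+|v|+W),\qquad |v|\le C(1+\|z\|+W).
\end{equation}
The first inequality follows from Gronwall's lemma. The second follows from part (iii), because $|h\sum_{j\le i}a_j(z_{j-1})|\le C(h+h|z_0|+n^{-1/2}\|z\|)$.

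Summation by parts gives $\langle\epsilon,z\rangle=e_1\cdot z_0+\sum_je_j\cdot\Delta z_j$, and hence $|\langle\epsilon,z\rangle|\le C_K(1+|v|+W)+|W'|$. By the second part of \eqref{twosided},
\[
\cH(z)+|v|\le C_K(1+\|z\|+W)+|W'|-\|z\|^2/2\le C_K'(1+W)+|W'| .
\]
The same bounds hold for $\tilde z$ and all $v\in\bbR^{p+q}$. So the integrand in \eqref{L1} is at most $C\exp\{-c|v|+C_K(1+W+|W'|)\}$.

For fixed $v$, Lemma \ref{lem:det}(ii), Taylor's formula and Gronwall's lemma give $\max_i|z_i-\tilde z_i|=O_P(h)$. Since $z-\tilde z$ is independent of $\epsilon$, it follows that $\cH(z)-\cH(\tilde z)\to0$ in probability. Also $\cH(\tilde z)=O_P(1)$, and $s\to s_*$ under $\Lambda_n^0$. The integrand therefore tends to zero in probability under the joint law of $(\epsilon,\eta,s)$. Uniform integrability for fixed $v$, followed by dominated convergence in $v$, proves \eqref{L1}. By Jensen's inequality on $\{|v|\le1\}$, the integral of $e^{\cH(\tilde z)/s_*}$ is at least $c$, so we may normalize.

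Write $\tilde z=S_nv+\kappa G_n\eta$ and $O_n=s_*I+\kappa^2G_nG_n^\top$. After $\eta$ is integrated out, the second density in \eqref{L1} makes $v$ independent of $s$ and normal, with covariance $(S_n^\top O_n^{-1}S_n)^{-1}$ and mean
\[
\hat v_n=(S_n^\top O_n^{-1}S_n)^{-1}S_n^\top O_n^{-1}\epsilon .
\]
Embed $(\bbR^p)^n$ isometrically in $L^2$ by $z\mapsto\sqrt n\sum_iz_i1_{(t_{i-1},t_i]}$, and extend $G_n$ by zero on the orthogonal complement. Products of the matrices $I+hA(t_i)$ converge uniformly to the fundamental matrix of $\dot\zeta=A\zeta$. Hence $S_n\to S$ and $G_n\to G$ in Hilbert--Schmidt norm, which gives the limits $J_{\kappa_0}^{-1}$ and $\Sigma_{\kappa_0}$. If $\kappa_0=0$, the map $\epsilon\mapsto\hat v_n$ differs by $o(1)$ in operator norm from its version with $u=0$. Its range has fixed dimension, so the two centres differ by $o_P(1)$ and $\Pi_n\approx\Pi_n^{\rm true}$.

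Finally let $\kappa_0>0$ and $\Omega=\Omega_{\kappa_0}$. The range of $G$ contains all smooth functions vanishing at $0$, so $G^\top$ is injective. Hence $\Omega^{-1}-s_*\Omega^{-2}=\kappa_0^2\Omega^{-1}GG^\top\Omega^{-1}$ is strictly positive, and $\Sigma_{\kappa_0}\prec J_{\kappa_0}^{-1}$. The inequality $J_0^{-1}\preceq\Sigma_{\kappa_0}$ is the Gauss--Markov inequality for the left inverse $J_{\kappa_0}^{-1}S^\top\Omega^{-1}$ of $S$.
\end{proof}

We turn to Theorem \ref{thm:large}. Until the end of its proof, $\kappa\to\infty$, $u\to u_0$, $s\in\cI$ and $s_\infty=s_{u_0}$. The choice of $\cI$ ensures that $s+u^2\ge c$. The plan is to compare \eqref{rec} with a random walk without drift, whose posterior given $s$ is Gaussian.

For $\omega\in[0,\pi]$ and $w=2-2\cos\omega$, put
\[
r=\frac{u^2}{u^2+sw},\qquad \nu=\frac w{u^2+sw},\qquad \rho=\frac u{\sqrt{u^2+4s}} .
\]
Then $r+s\nu=1$, $\partial_sr=-r\nu$, $\partial_s\nu=-\nu^2$, $0<r\le1$ and $0\le\nu\le C$. Let $\av$ denote the average over $\omega\in[0,\pi]$. An elementary integral and its derivative in $s$ give
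\begin{equation}\label{av}
\av(r)=\rho,\qquad \av(r\nu)=\frac{2\rho^3}{u^2},\qquad \av(r^2)=\av(r)-s\av(r\nu)=\frac{\rho(1+\rho^2)}2 .
\end{equation}
A subscript $l$ denotes evaluation at $\omega_l$. Since $r$ and $\nu$ are bounded and monotone in $\omega$, every fixed polynomial $F$ in $r,\nu,s$ satisfies
\begin{equation}\label{riemann}
\sum_lF_l=n\av(F)+O(1).\qquad\text{In particular}\qquad \sum_lr_l\le C\kappa .
\end{equation}

Let $T_s=(I+sL/u^2)^{-1}$, which has eigenvalues $r_l$, and put $\epsilon_0=\mu-x_0^*$. Given $\epsilon$ and $s$, let $Q_s$ be the law of $(z_0,z)$ defined by
\begin{gather}
z=\hat z+\zeta,\qquad \hat z=\hat z(s)=T_s\epsilon,\qquad \zeta\sim N(0,sT_s),\nonumber\\
z_0=z_1+\frac{u^2(\epsilon_0-z_1)}{c_0s+u^2}+u\Big(\frac{c_0s}{c_0s+u^2}\Big)^{1/2}\chi_0,\label{z0}
\end{gather}
where $\chi_0$ is an independent standard normal vector. Let $\tilde\epsilon_l$ be the coefficients of $\epsilon$ in the eigenbasis of $L$. They are again independent $N_p(0,s_*I_p)$ vectors. Let $\Lambda_n$ be the law on $\cI$ whose density with respect to the prior of $s$ is proportional to $e^{-\ell_n(s)}$, where
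\[
\ell_n(s)=\frac12\sum_l\big(-p\log r_l+\nu_l|\tilde\epsilon_l|^2\big).
\]
Finally put $\bbQ_n=\Gamma_n(d\theta)\,\Lambda_n(ds)\,Q_s(dz_0,dz)$.

Write $\varphi_s$ for the $N_p(0,sI_p)$ density. Completing squares shows that
\[
\varphi_{c_0s}(z_0-\epsilon_0)\prod_{i=1}^n\varphi_s(\epsilon_i-z_i)\varphi_{u^2}(\Delta z_i)\,dz_0\,dz
=(2\pi u^2)^{-(n-1)p/2}\,\varpi\,e^{-\ell_n(s)}\,Q_s(dz_0,dz),
\]
where $\varpi=\varphi_{c_0s+u^2}(z_1-\epsilon_0)$. The density of the recursion \eqref{rec} with respect to the random walk is $e^\Psi$, where
\[
\Psi=\frac1{\tau^2}\sum_{i=1}^n\{d_i+a_i(z_{i-1})\}\cdot\Delta z_i-\frac{\|d+a\|^2}{2\kappa^2}.
\]
Consequently the posterior of $(\theta,s,z_0,z)$, conditioned on $s\in\cI$, is exactly proportional to
\begin{equation}\label{repr}
\varpi\,e^{\cR}\,d\bbQ_n,\qquad \cR=\Psi+\frac{D(\theta)}{2\tau^2}+V_{u_0}(\theta).
\end{equation}
The next two lemmas identify $\Lambda_n$ and show that $\cR$ is negligible.

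\begin{lemma}\label{lem:s}
In probability, $\Lambda_n$ concentrates at $s_\infty$. If $u_0=0$, then $\Lambda_n\approx N(\hat s+s_u-s_*,\,2s_*^2/(np))$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:s}]
We have
\[
\ell_n'=\frac12\sum_l(p\nu_l-\nu_l^2|\tilde\epsilon_l|^2),\qquad \ell_n''=\frac12\sum_l(2\nu_l^3|\tilde\epsilon_l|^2-p\nu_l^2).
\]
By \eqref{riemann}, $\E_*\ell_n'=\frac{np}2\av(\nu-s_*\nu^2)+O(1)$. For $s>0$, \eqref{av} gives $\av(\nu)=(1-\rho)/s$ and $\av(\nu^2)=(1-\rho)^2(2+\rho)/(2s^2)$. Since $s=u^2(1-\rho^2)/(4\rho^2)$,
\begin{equation}\label{score}
\av(\nu-s_*\nu^2)=\av(\nu)\Big\{1-\frac{s_*}{u^2}\,\frac{2\rho^2(2+\rho)}{1+\rho}\Big\}.
\end{equation}
Now $\rho$ decreases in $s$, and by \eqref{rho} it equals $\rho_u$ at $s=s_u$. So \eqref{score} has the sign of $s-s_u$.

Let $u_0>0$. By Chebyshev's inequality and $\sup_\cI|\ell_n''|=O_P(n)$, the function $\ell_n'/n$ converges in probability, uniformly on $\cI$, to $p/2$ times \eqref{score} evaluated at $u_0$. Hence $\{\ell_n(s)-\ell_n(s_\infty)\}/n$ converges uniformly to a continuous function with a unique minimum at $s_\infty$. The prior charges every neighbourhood of this point, and concentration follows.

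Let $u_0=0$. Then $\nu_l=(1-r_l)/s$ and $\sum_l\sup_\cI r_l=o(n)$. Thus $\ell_n''(s)/n\to p(2s_*-s)/(2s^3)$ uniformly on $\cI$ in probability, and this limit is positive on $\cI$. At $s=s_u$ we have $\E_*\ell_n'=O(1)$ and $\sum_l(\nu_l^2-s_*^{-2})^2=o(n)$, so
\[
\ell_n'(s_u)=-\frac{np}{2s_*^2}(\hat s-s_*)+o_P(\sqrt n).
\]
By Taylor's formula, uniformly for $t$ in bounded sets,
\[
\ell_n(s_u+t/\sqrt n)-\ell_n(s_u)=\frac p{2s_*^2}\Big\{\frac{t^2}2-t\sqrt n(\hat s-s_*)\Big\}+o_P(1).
\]
With probability tending to one, the left side is at least $ct^2-O_P(1)|t|$ whenever $s_u+t/\sqrt n\in\cI$. The prior density is continuous and positive on $\cI$, so the normal approximation follows.
\end{proof}

\begin{lemma}\label{lem:main}
$\int|e^\cR-1|\,d\bbQ_n\to0$ in $P_*$-probability.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:main}]
\emph{Step 1: the Gaussian reference law.} The squared entries of the eigenvectors of $L$ are at most $2/n$, and $|\partial_sr_l|\le Cr_l$. By \eqref{riemann}, the centred Gaussian vectors $\zeta_i$, $\hat z_i(s)$ and $\partial_s\hat z_i(s)$ therefore have variances at most $Cu$. Since $w_lr_l^2=u^2r_l\nu_l$, the vectors $L^{1/2}\hat z(s)$ and $L^{1/2}\partial_s\hat z(s)$ have mean squared norm at most $Cu^2\kappa$. Bounding a supremum over $\cI$ by the value at one point plus the integral of the norm of the derivative, we obtain
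\begin{equation}\label{moments}
\E_*\sup_{s\in\cI}|\hat z_i|^4\le Cu^2\quad(1\le i\le n),\qquad \E_*\sup_{s\in\cI}\|L^{1/2}\hat z\|^2\le Cu^2\kappa .
\end{equation}
Hence
\[
Y_n=\sup_{s\in\cI}\Big\{\frac{\|\hat z\|^2}\kappa+\frac{\|L^{1/2}\hat z\|^2}{u^2\kappa}+\frac{|\hat z_1|^2+|\hat z_n|^2}u\Big\}=O_P(1).
\]

The density of $\zeta$ is proportional to $\exp\{-\|\zeta\|^2/(2s)-\langle\zeta,L\zeta\rangle/(2u^2)\}$. Integrating out $\zeta_n,\zeta_{n-1},\dots$ in turn shows that, for $2\le i\le n$,
\[
\zeta_i=(1-k_i)\zeta_{i-1}+u\sqrt{1-k_i}\,\chi_i,\qquad k_i=\frac{u^2/s+k_{i+1}}{1+u^2/s+k_{i+1}},\qquad k_{n+1}=0,
\]
where $\chi_i$ is standard normal and independent of $\chi_0,\zeta_1,\dots,\zeta_{i-1}$. For $s=0$ we take $\zeta=0$ and $k_i=1$. By backward induction, $k_i\le\min(1,u/\sqrt s)\le Cu$. Define
\[
\beta_1=\Delta z_1/u,\qquad \beta_i=(\Delta\hat z_i-k_i\zeta_{i-1})/u\quad(i\ge2).
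\]
Then $\Delta z_i=u\beta_i+u\sqrt{1-k_i}\,\chi_i$ for $i\ge2$, and $|\beta_1|\le C(1+|z_1|+|\chi_0|)$ by \eqref{z0}. Put
\[
F_1^2=\frac{1+|z_0|^2+\|z\|^2+\|\beta\|^2}\kappa,\qquad F_2^2=\frac{|z_0|^2+|z_n|^2}u,\qquad \vartheta=\frac{|\theta-\theta_*|}\tau .
\]
On the event $\{Y_n\le K\}$,
\[
F_1^2\le C_K+C\kappa^{-1}(\|\zeta\|^2+|\chi_0|^2),\qquad F_2^2\le C_K+Cu^{-1}(|\zeta_1|^2+|\zeta_n|^2)+C|\chi_0|^2 .
\]
A centred Gaussian vector $X$ with covariance $\Sigma$ satisfies $\E e^{t\|X\|^2}\le e^{2t\,{\rm tr}\,\Sigma}$ when $0\le t\|\Sigma\|_{\rm op}\le1/4$. The covariance of $\zeta$ has operator norm at most $C$ and trace at most $C\kappa$. Since $\kappa\to\infty$, for every fixed $t>0$ and large $n$ we get
\begin{equation}\label{expmom}
\sup_{s\in\cI}\int\exp\{t(F_1^2+\kappa^{-1/2}F_2^2)\}\,dQ_s\le C_{K,t}\qquad\text{on }\{Y_n\le K\}.
\end{equation}
The function $V_{u_0}$ is bounded by A4. So A1 and Lemma \ref{lem:det}(i) give
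\begin{equation}\label{gammabound}
\frac{d\Gamma_n}{d\theta}\le C\min(1,\tau)^{-q}e^{-c\vartheta^2},\qquad \int e^{c\vartheta^2/2}\,d\Gamma_n\le C .
\end{equation}

\emph{Step 2: reduction to one sum.} By Lemma \ref{lem:det}, $\|d\|\le C\kappa\vartheta$, $\|a\|\le C\sqrt\kappa F_1$ and $|\kappa^{-2}\|d\|^2-\tau^{-2}D|\le Ch\vartheta^2$. Summation by parts and $\tau^2=\kappa u$ give
\[
\frac1{\tau^2}\Big|\sum_{i=1}^nd_i\cdot\Delta z_i\Big|\le\frac{C\vartheta}\tau\big(|z_0|+|z_n|+n^{-1/2}\|z\|\big)\le C\kappa^{-1/2}\vartheta(F_1+F_2).
\]
Since $h\le\bar u/\kappa$, it follows that
\begin{equation}\label{reduce}
|\cR-M_1-M_2-V_{u_0}(\theta)|\le C\kappa^{-1/2}(\vartheta^2+F_1^2+F_2^2),
\end{equation}
where
\[
M_1=\frac{\langle a,\beta\rangle}\kappa,\qquad M_2=\frac1\kappa\sum_{i=2}^n\sqrt{1-k_i}\,a_i(z_{i-1})\cdot\chi_i .
\]
We have $|M_1|\le CF_1^2$. Under $Q_s$, $M_2$ is the final value of a martingale with conditionally Gaussian increments and predictable variation $[M_2]\le CF_1^2/\kappa$. The variable $\exp(2tM_2-2t^2[M_2])$ has mean one. By the Cauchy--Schwarz inequality,
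\[
\int e^{tM_2}dQ_s\le\Big(\int e^{2t^2[M_2]}dQ_s\Big)^{1/2}.
\]
Now H\"older's inequality and \eqref{expmom}--\eqref{reduce} show that $\int e^{2\cR}d\bbQ_n\le C_K$ on $\{Y_n\le K\}$.

For the rest of the proof, probabilities refer to the joint law in which $\epsilon$ is drawn from $P_*$ and the other variables are then drawn from $\bbQ_n$. We have shown that $1\{Y_n\le K\}e^\cR$ is uniformly integrable. Moreover $\vartheta,F_1,F_2=O_P(1)$ and $M_2=o_P(1)$. Since $Y_n=O_P(1)$, it remains to prove
\begin{equation}\label{goal}
M_1+V_{u_0}(\theta)\to0\quad\text{in probability}.
\end{equation}

\emph{Step 3: removing the solver and fixing $s$.} The term $i=1$ of $M_1$ is $O_P(1/\kappa)$. We drop it and restrict $\beta$ to $i\ge2$. By \eqref{moments} and the variance bound for $\zeta_i$, we have $\E\sum_i|z_i|^4\le Cnu^2\le C\kappa$. Lemma \ref{lem:det}(ii), in which $R$ is arbitrary, then gives
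\[
\sum_{i\ge2}|a_i(z_{i-1})-\bar a_i(z_{i-1})|^2=o_P(\kappa).
\]

Realize $\zeta$ as $(sT_s)^{1/2}X$, with $X$ standard normal and independent of $(\epsilon,s,\theta)$. Let $z^\circ,\beta^\circ$ be built from the same $(\epsilon,X)$ with $s_\infty$ in place of $s$. By Lemma \ref{lem:s}, $s\to s_\infty$ in probability. Since $|\partial_s\log r_l|\le C$, we have $r_l(s)/r_l(s_\infty)\to1$ uniformly in $l$. We also have $k_i(s)/k_i(s_\infty)\to1$ uniformly in $i$. Indeed, by induction $k_i$ is an increasing concave function of $u^2/s$ vanishing at zero, so for $s_\infty>0$ the ratio lies between $1$ and $s_\infty/s$. If $s_\infty=0$, then $u_0>0$ and we use $1-k_i(s)\le s/u^2$.

At $s=s_\infty$, the norms of $T_s\epsilon$, $u^{-1}L^{1/2}T_s\epsilon$ and $T_s^{1/2}X$ are $O_P(\sqrt\kappa)$. Hence $\|z-z^\circ\|+\|\beta-\beta^\circ\|=o_P(\sqrt\kappa)$. The functions $\bar a_i$ are uniformly Lipschitz and vanish at zero, so
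\[
M_1=M^\circ+o_P(1),\qquad M^\circ=\frac1\kappa\sum_{i=2}^n\bar a_i(z^\circ_{i-1})\cdot\beta_i^\circ .
\]

\emph{Step 4: variance and mean.} Fix $\theta$, which is independent of $(\epsilon,X)$. The vectors $z^\circ$ and $\beta^\circ$ are images of the standard normal vector $(\epsilon/\sigma_*,X)$ under linear maps of norm at most $C$. The Gaussian Poincar\'e inequality, ${\rm Var}\,F\le\E\|\nabla F\|^2$, gives
\[
{\rm Var}\,M^\circ\le C\kappa^{-2}\,\E(\|z^\circ\|^2+\|\beta^\circ\|^2)\le C/\kappa .
\]
We have ${\rm Cov}(z_i^\circ,z_j^\circ)=\cC_{ij}I_p$, where, with $\psi=s_\infty r+s_*r^2$ evaluated at $s=s_\infty$,
\begin{equation}\label{cov}
\cC_{ij}=\frac1n\sum_{l=0}^{n-1}\psi_l\cos((i-j)\omega_l)+\frac1n\sum_{l=1}^{n-1}\psi_l\cos((i+j-1)\omega_l).
\end{equation}
The vector $\Delta z_i^\circ-u\beta_i^\circ$ is centred and independent of $z^\circ_{i-1}$. Gaussian integration by parts therefore yields
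\begin{equation}\label{mean}
\E M^\circ=\frac1n\sum_{i=1}^{n-1}\frac{\cC_{i,i+1}-\cC_{ii}}{u^2}\ \E\,\dv f\big(x^*(t_i)+\cC_{ii}^{1/2}\chi,\,t_i;\theta\big),\qquad\chi\sim N_p(0,I_p).
\end{equation}

Consider the second sum in \eqref{cov}. Its contributions to $\cC_{ii}$ and to $\cC_{i,i+1}-\cC_{ii}$ are trigonometric sums in $i$ with frequencies $2\pi l/n$, and with amplitudes $\psi_l/n$ and $\psi_l\sqrt{w_l}/n$ respectively. By Parseval's identity, their mean squares over $i$ are at most
\[
n^{-2}\sum_l\psi_l^2\le Cu^2/\kappa\qquad\text{and}\qquad n^{-2}\sum_l\psi_l^2w_l\le Cu^4/\kappa .
\]
So they are negligible for $\cC_{ii}$ and for $(\cC_{i,i+1}-\cC_{ii})/u^2$. By \eqref{av} and \eqref{riemann}, the first sum in \eqref{cov} contributes to these two quantities, up to $O(1/n)$,
\[
\av(\psi)=s_\infty\rho+\frac{s_*\rho(1+\rho^2)}2\qquad\text{and}\qquad
-\frac12\av(s_\infty\nu+s_*r\nu)=-\frac{1-\rho}2-\frac{s_*\rho^3}{u^2}.
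\]
Here $\rho=u/\sqrt{u^2+4s_\infty}\to\rho_{u_0}$. The first expression tends to $\varsigma_{u_0}^2$. The second tends to $-\gamma_{u_0}$: use $\rho=O(u)$ if $u_0=0$, equation \eqref{rho} if $0<u_0^2\le3s_*$, and $\rho=1$ if $u_0^2>3s_*$.

Thus $\cC_{ii}\to\varsigma_{u_0}^2$ and $(\cC_{i,i+1}-\cC_{ii})/u^2\to-\gamma_{u_0}$ in mean square over $i$. The $\cC_{ii}$ are bounded, and $\dv f$ is bounded and continuous. So the expectation in \eqref{mean} is a bounded, uniformly continuous function of $(t_i,\cC_{ii},\theta)$. It follows that $\E M^\circ\to-V_{u_0}(\theta)$ uniformly in $\theta$, which proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
By Lemma \ref{lem:evid} it suffices to study \eqref{repr}. The factor $\varpi$ is bounded, because $c_0s+u^2\ge c$. On $\{Y_n\le K\}$, the vector $z_1$ has bounded mean and variance under every $Q_s$, so $\int\varpi\,d\bbQ_n\ge c_K>0$. By Lemma \ref{lem:main}, the posterior is $\approx$ the normalization of $\varpi\,d\bbQ_n$. As $\varpi$ does not involve $\theta$, under this law $\theta$ has distribution $\Gamma_n$ and is independent of $(s,z_0,z)$. Together with Lemma \ref{lem:s}, this proves (i).

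Let $u_0=0$. Then $z_1\to0$ and $s\to s_*$ in probability, so $\varpi$ tends to a positive constant and the posterior is $\approx\bbQ_n$. Using $\cos^2(\omega_l/2)=1-w_l/4$ and $w_lr_l\le Cu^2$, we find from \eqref{av} and \eqref{riemann} that
\[
(T_s)_{11}=2\rho+O(h+u^2)\sim\frac u{\sqrt s},\qquad (T_s^2)_{11}=\rho(1+\rho^2)+O(h+u^2)\sim\frac u{2\sqrt s},
\]
uniformly on $\cI$. By \eqref{z0}, under $Q_s$ the vector $z_0$ is normal with mean $\{1+O(u^2)\}\hat z_1(s)+O(u^2)$ and covariance $\{1+o(1)\}u\sqrt s\,I_p$.

Put $\hat w_n=\hat z_1(s_*)/\sqrt u$. Its covariance is $s_*u^{-1}(T_{s_*}^2)_{11}I_p\to\frac12\sigma_*I_p$. The variance bound for $\partial_s\hat z_1$ gives
\[
\E_*\sup_{|s-s_*|\le\delta}|\hat z_1(s)-\hat z_1(s_*)|\le C\delta\sqrt u .
\]
Hence, for $s$ drawn from $\Lambda_n$, the total variation distance between the conditional law of $z_0$ and $N_p(\sqrt u\,\hat w_n,\sigma_*uI_p)$ tends to zero in probability. The latter law does not depend on $s$, and Lemma \ref{lem:s} gives (ii).
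\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Fix a large $R>\sup_t|x^*(t)|$. Let $f_R$ be $f$ multiplied by a smooth, compactly supported function of $x$ with values in $[0,1]$ that equals one on $\{|x|\le10R\}$. Then $f_R$ satisfies A2--A4 and has the same $x^*$, $A$, $B$, $D$ and $V_0$ as $f$. Since $u\to0$, it suffices to show that the posteriors for $f$ and $f_R$ are close in total variation.

For large $n$ the maps $g_i$ of the two models agree on $\{|x|\le9R\}$. So the event $\cE$ that $|x_i|>9R$ for some $0\le i\le n$ is the same set of values of $(\xi,\eta)$ in both models, and the two likelihood ratios $\cL$ agree outside it. We bound $\int_\cE\cL\,d\bbP$ in either model.

Let $n_0=\lceil\sqrt n\rceil$, and call a set of $n_0$ consecutive indices in $\{1,\dots,n\}$ a block. Let $\cA$ be the set of data with $\sum|y_i|^2\le R^2n_0$ on every block. For large $R$, chi-square tail bounds give $P_*(y\in\cA)\to1$. Under $\bbP$, given $s\le\bar s$, the following statements hold outside an event of probability at most $Cn^2e^{-cR^2\sqrt n}$, where $c$ does not depend on $R$:
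\begin{itemize}
\item[(a)] $|x_0|\le R\sqrt{n_0}$;
\item[(b)] $\sum|y_i-x_i|^2\le R^2n_0$ on every block;
\item[(c)] every sum of at most $n_0$ consecutive vectors $u\eta_i$ has norm at most $R$.
\end{itemize}
These are Gaussian and chi-square tail bounds. For (c) we use $n_0u^2\le C/\sqrt n$. Paths that blow up have likelihood zero and can be disregarded.

Suppose that (a)--(c) hold and $y\in\cA$. Then $|x_i|\le2R\sqrt{n_0}$ for all $i$, and every block contains an index with $|x_i|\le2R$. On $\{|x|\le2R\sqrt{n_0}\}$ we have $h(1+|x|)^3\to0$ uniformly. By induction over the stages and substeps, or by continuity for the exact flow, all points used in computing $g_i(x;\theta)$ stay within $1+|x|$ of $x$. Therefore
\begin{equation}\label{step}
|g_i(x;\theta)-x|\le Ch(1+|x|)^4=o(1)(1+|x|)
\end{equation}
on this set. By \eqref{step} and (c), a run of at most $n_0$ steps, each starting in $\{|x|\le9R\}$, moves the state by at most $R+o(1)$.

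Assume $|x_j|>9R$, and choose $j'$ with $|j-j'|\le n_0$ and $|x_{j'}|\le2R$. If $j'<j$, the run from $j'$ to the first exit from $\{|x|\le9R\}$ moves the state by at least $7R$, which is impossible. If $j'>j$, let $i$ be the last index before $j'$ with $|x_i|>9R$. Then $|x_{i+1}|\ge7R$ by \eqref{step} and (c). The run from $i+1$ to $j'$ moves the state by at least $5R$, which is again impossible. Hence
\[
\bbP(\cE,\ s\le\bar s,\ y\in\cA)\le Cn^2e^{-cR^2\sqrt n}.
\]

By \eqref{fubini}, Markov's inequality and the second bound in \eqref{evid}, which does not involve $f$, in both models
\[
\int_\cE\cL\,d\bbP\le e^{-cR^2\sqrt n/2}+e^{-C_0\kappa-n}
\]
with probability tending to one. For $f_R$, Lemma \ref{lem:evid} gives $Z_n\ge e^{-C_0\kappa}n^{-C_R}$, where $C_0$ does not depend on $R$. Since $\kappa=O(\sqrt n)$, we can fix $R$ so large that the last display is negligible relative to $Z_n$. This proves the theorem.
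\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thresh}]
By passing to subsequences we may assume that $\kappa\to\kappa_0$ and $\tau\to\tau_0$ in $[0,\infty]$, and that $u\to u_0$. Theorem \ref{thm:small} with $u=0$ describes $\Pi_n^{\rm true}$.

If $\kappa_0=0$, then $\Pi_n\approx\Pi_n^{\rm true}$. If $0<\kappa_0<\infty$, the $\theta$ blocks of $J_{\kappa_0}^{-1}$ and $J_0^{-1}$ differ. Two normal laws with fixed distinct covariances are separated in total variation uniformly in their means, so the marginals of $\theta$ stay apart. Let $\kappa_0=\infty$, and choose $K_n\to\infty$ with $K_n=o(\min(\sqrt n,\kappa))$. The ball $\{|\theta-\theta_*|\le K_n/\sqrt n\}$ has true posterior mass tending to one. By \eqref{gammabound}, its $\Gamma_n$ mass tends to zero. This proves (i).

If $\kappa_0<\infty$, the posterior of $\theta$ is consistent by Theorem \ref{thm:small}. Let $\kappa_0=\infty$. If $\tau_0=0$, then $D(\theta_*+\tau v)/\tau^2\to v^\top Hv$, and Lemma \ref{lem:det}(i) with dominated convergence gives $\Gamma_n\approx N_q(\theta_*,\tau^2H^{-1})$. If $\tau_0>0$, then $\Gamma_n$ converges in total variation to the law with density proportional to $\pi\exp\{-D/(2\tau_0^2)-V_{u_0}\}$, where $1/\infty=0$. This law has no atom, and (ii) follows.

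For (iii), note that $s_{u_0}<s_*$ when $u_0>0$. When $u_0=0$, the normal approximations for $s$ under $\Pi_n$ and $\Pi_n^{\rm true}$ have the same variance, of order $1/n$. Their means differ by $-\{1+o(1)\}\sigma_*u/4+O(1/n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cover}]
If a posterior is $\approx$ a normal law, its quantiles equal the normal quantiles up to $o_P(1)$ standard deviations. So the limiting coverage is determined by the error of the centre divided by the posterior standard deviation. For $\xi_j$ in the first two rows, this ratio is asymptotically normal with mean zero and variance $(\Sigma_{\kappa_0})_{jj}/(J_{\kappa_0}^{-1})_{jj}$, which equals one when $\kappa_0=0$. For $\theta$ in the third row it is zero, by Corollary \ref{cor:thresh}(ii). For $x_0$ in the last three rows it is asymptotically $N(0,1/2)$. For $s$ it is an asymptotically standard normal variable minus $\{1+o(1)\}\tau\sqrt{p/32}/\sigma_*$.
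\end{proof}

\end{document}
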